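\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{eg}[thm]{Example}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\NB}{NB}

\title{Dimension-free estimation without complete cases when entries go missing through independent causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of $\theta=\bbE\{a(X)\}$ from $N$ incomplete records when $X$ has so many components that the sample need not contain a single complete case. The law of $X$ is arbitrary. Entries are missing completely at random, through independent causes that each delete a known block of variables with a known probability. This covers item non-response, missed visits, dropout and their superpositions. The function $a$ is built from any number of overlapping terms, each fully observed with probability at least $\rho$. For products and minima of $[0,1]$-valued terms, which include the indicators of composite events, we prove that the largest minimax mean squared error over all dimensions, overlaps and such mechanisms is equal, for every $N$, to that of a one-dimensional binomial thinning problem. It is asymptotic to $1/(4\rho^2N)$ when $\rho\geq1/2$, and of exact order $N^{-\rho/(1-\rho)}/\log N$ when $\rho<1/2$. The proof rests on a representation theorem, with a simple sampling algorithm, that replaces a system of overlapping terms by a random number of disjoint ones. For bounded sums of terms in at most $k$ variables there is no threshold: the risk is $O(1/N)$ for every $\rho>0$, with a constant depending only on $k$ and $\rho$.
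\end{abstract}

\section{Introduction}

The general theory of estimation with missing data is organised around complete cases. They supply a first estimator, and the incomplete records are used to reduce its variance \citep{rrz}. For non-monotonic patterns, \citet{berrett} showed that the smallest asymptotic variance for a linear functional $\bbE\{a(X)\}$ is the value of a penalised generalised ANOVA problem, and constructed an estimator that attains it. In that theory the dimension is fixed and the number of complete cases grows.

Health records and long panel studies can be far from this regime. If each of $1000$ variables is missing independently with probability $0.1$, then a record is complete with probability below $10^{-45}$. A target involving only a few variables can still be estimated from the records in which those variables are available. Many targets, however, involve all the variables through a large number of small pieces. One example is the probability that a patient meets none of a long list of clinical criteria. Each criterion can often be assessed, but there may be no patient for whom all of them can be.

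It is therefore natural to ask whether \emph{available} cases can take over the role of complete cases, with no assumption on the dependence between the variables. A special case of Berrett's formula suggests that the answer has a threshold. Let the variables be independent, let each be observed independently with probability $\rho$, and let $a$ indicate that none of $d$ single-variable events of probability $\epsilon$ occurs. Proposition~7 of \citet{berrett} then gives an efficient variance $V$ with
\[
 V+\theta^2=\bigl\{(1-\epsilon)^2+\epsilon(1-\epsilon)/\rho\bigr\}^d .
\]
This is at most one when $\rho\geq1/2$. When $\rho<1/2$ and $\epsilon$ is small, it grows exponentially in $d$. The calculation needs the variables to be independent, the terms to be disjoint and the missingness indicators to be independent. We show that the same threshold holds for arbitrary dependence, arbitrary overlap and a broad class of dependent missingness patterns, and we determine the worst-case minimax risk on both sides of it. In the numerical example above, the probability of meeting none of any number of six-variable criteria can be estimated with mean squared error below $0.9/N$.

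\subsection{Formal setting and contributions}

Let $X=(X_1,\ldots,X_d)$ have an unknown law $P$ on a product of measurable spaces, and let $S\subseteq[d]$ be the random set of observed variables. We see $N$ independent copies of the record $Z=(S,X_S)$. For a known bounded measurable function $a$ we write $\theta(P)=\bbE_P\{a(X)\}$ and
\[
 R_N(a)=\inf_{\hat\theta}\sup_P\bbE_P\bigl[\{\hat\theta-\theta(P)\}^2\bigr],
\]
where the supremum is over all laws $P$. Estimators may be randomised; by Jensen's inequality this does not change $R_N(a)$. Our contributions are as follows.
\begin{itemize}
\item Section~\ref{sec:main} gives our assumptions and main results. Theorem~\ref{thm:main} identifies the worst-case minimax risk for products and minima of overlapping terms. Theorem~\ref{thm:add} gives dimension-free parametric rates for bounded functions of fixed ANOVA order.
\item Section~\ref{sec:lower} gives the lower bounds. It also shows that some restriction is needed both on the function $a$ and on the missingness mechanism.
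\item Section~\ref{sec:upper} constructs the estimators. The central step, Theorem~\ref{thm:rep}, says that the probability that a random set contains no member of an overlapping family is a mixture of the corresponding probabilities for disjoint families. The same step handles rule lists and competing risks.
\item Section~\ref{sec:ext} transfers the upper bounds to known sequential mechanisms that depend on the data, and to independent missingness with unknown rates.
\end{itemize}

\subsection{Related work}

Work on non-monotonic patterns since \citet{berrett} includes the closed-form approximations of \citet{xu} and the nonparametric likelihood theory of \citet{zou}. Both assume that the probability of a complete case is bounded below, and \citet[Remark~2]{xu} note that dropping this assumption would require a target-specific reformulation of their theory. Composite endpoints with partially observed components are studied by \citet{daniel} and \citet{pham}.

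The closest results come from \emph{lossy population recovery}, introduced by \citet{dvir}. In our language this is the case of binary variables, independent missingness at a common rate, and a product of single-variable indicators. The unbiased estimator that we use for thinned counts when $\rho\geq1/2$ is due to \citet{dvir}. \citet{moitra} obtained polynomial rates for all $\rho$. \citet{psw} found the threshold $1/2$ and the exponent $\rho/(1-\rho)$, with upper and lower bounds below the threshold that differ by logarithmic factors; see also \citet{pw}, who develop a general duality theory for such problems. These works start from the fact that the number of observed events is binomial given the true number. That fact fails when terms share variables or go missing together, and our main task is to restore it. Our analysis of the resulting binomial problem uses the conformal map and the type of test function found in \citet{psw}. We add an oscillatory-integral estimate and a weighted $\chi^2$ bound, which together fix the power of the logarithm. To our knowledge this power is new even for population recovery.

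Our estimator for sums is of Horvitz--Thompson type. Inverse-probability weighted monomials also appear in the preprint \emph{Learning with Erasures} \citeyearpar{erasures}, and \citet{ray} study assumption-lean logistic regression with missing covariates. The point of Theorem~\ref{thm:add} is that only the sum needs to be bounded. One part of its proof adapts a rotation argument of \citet{abkrt}. The other uses a multilinear inequality of Grothendieck type, in the spirit of \citet{blei}. Finally, Theorem~\ref{thm:rep} is related to the fact that $f(u^\alpha)g(u^\beta)$ is a Bernstein function whenever $f$ and $g$ are and $\alpha+\beta\leq1$ \citep[Chapter~3]{ssv}. Its proof combines two familiar devices, splitting a union according to its first member and conditioning on a pivotal element.

\subsection{Notation}

We write $[d]=\{1,\ldots,d\}$, $\bbN_0=\{0,1,\ldots\}$ and $x_T=(x_j:j\in T)$, and we set $0^0=1$. The norm $\|a\|_\infty$ is the supremum over the whole product space. For $\alpha\geq0$ and $u\in(0,1]$, $\NB(\alpha,u)$ is the negative binomial law on $\bbN_0$ with generating function $\zeta\mapsto[u/\{1-\zeta(1-u)\}]^\alpha$. For $\rho<1/2$ we put $\gamma=\rho/(1-\rho)$. Positive constants $c_\rho,C_\rho,C_k$ depend only on their subscripts and may change between lines.

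\section{Problem formulation and main result}\label{sec:main}

Fix sets $T_1,\ldots,T_L\subseteq[d]$, which may overlap or repeat, and a number $\rho\in(0,1)$. We make two assumptions.
\begin{itemize}
\item[(A1)] There is a finite set $\mathcal C$ of \emph{causes}, with known blocks $B_c\subseteq[d]$ and known probabilities $p_c\in(0,1)$. Cause $c$ fires with probability $1-p_c$, independently of the other causes and of $X$. The set $[d]\setminus S$ is the union of the blocks of the causes that fire.
\item[(A2)] We have $\bbP(T_l\subseteq S)\geq\rho$ for every $l\in[L]$.
\end{itemize}
The blocks may overlap, and we need not see which causes fired. Singleton blocks give independently missing variables, as in \citet[Example~5]{berrett}. Disjoint blocks describe missed visits or modalities, and the blocks $\{j,\ldots,d\}$ describe dropout. These can all be present at once. The probability of a complete case can be arbitrarily small and appears in none of our upper bounds.

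We call $a$ \emph{multiplicative} if, for some measurable functions $g_l$ with values in $[0,1]$,
\begin{equation}\label{eq:mult}
 a(x)=\prod_{l=1}^Lg_l(x_{T_l})\qquad\text{or}\qquad a(x)=\min_{l\in[L]}g_l(x_{T_l}).
\end{equation}
Let $\mathcal R_N(\rho)$ be the supremum of $R_N(a)$ over all dimensions, sample spaces, mechanisms, sets $T_l$ and multiplicative functions for which (A1) and (A2) hold.

We compare this with the \emph{binomial problem}. Here $M$ has an unknown law $\mu$ on $\bbN_0$, we see $N$ independent copies of a count $J$ with $J\mid M\sim\Bin(M,\rho)$, and we wish to estimate $\mu(0)$. Write $\mathcal B_N(\rho)$ for its minimax mean squared error.

\begin{thm}\label{thm:main}
Let $\rho\in(0,1)$.
\begin{itemize}
\item[(i)] For every $N\geq1$ we have $\mathcal R_N(\rho)=\mathcal B_N(\rho)$.
\item[(ii)] If $\rho\geq1/2$, then $\mathcal R_N(\rho)\leq1/(4\rho^2N)$ for every $N$, and $N\mathcal R_N(\rho)\to1/(4\rho^2)$.
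\item[(iii)] If $\rho<1/2$, then for every $N\geq2$,
\[
 c_\rho\,\frac{N^{-\rho/(1-\rho)}}{\log N}\leq\mathcal R_N(\rho)\leq C_\rho\,\frac{N^{-\rho/(1-\rho)}}{\log N}.
\]
\end{itemize}
\end{thm}

The theorem follows from Propositions~\ref{prop:embed}, \ref{prop:binlower}, \ref{prop:reduce} and~\ref{prop:binupper}. Its upper bounds apply to each problem in the class, and depend on neither the dimension, the number of terms, their sizes nor their overlaps. Its lower bounds describe the worst case, and a particular problem may be easier. That worst case is already approached by disjoint terms with independent missingness. Overlapping terms and shared causes therefore cost nothing in the minimax sense, at any sample size.

Sums behave differently.

\begin{thm}\label{thm:add}
Assume (A1) and (A2). Suppose that $a(x)=\sum_{l=1}^Lg_l(x_{T_l})$, that $|T_l|\leq k$ for all $l$, and that $\|a\|_\infty\leq1$. No bound on the real-valued functions $g_l$ is required.
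\begin{itemize}
\item[(i)] There is an unbiased estimator whose variance is at most $C_k\rho^{-C_k}/N$ under every $P$.
\item[(ii)] If the variables are missing independently, its variance is at most $4^k/(\rho N)$.
\end{itemize}
\end{thm}

A single $\{-1,1\}$-valued variable observed with probability $\rho$ has minimax risk asymptotic to $1/(\rho N)$. Part (ii) is thus optimal up to the factor $4^k$. We do not determine the best dependence on $k$, or the best power of $\rho$ in part (i).

\begin{eg}
A long study records many measurements at each visit, subject to dropout, missed visits and item non-response. An adverse outcome is declared if any of $L$ criteria is met. A criterion may compare successive visits, so that different criteria share measurements. If $g_l$ indicates that criterion $l$ is not met, then $\theta$ is the probability of no adverse outcome. Values of the joint distribution function of $X$, and of the distribution function of $\max_lh_l(X_{T_l})$, have the same form.
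\end{eg}

\begin{eg}
For a score $\sum_lh_l(X_{T_l})$ with non-negative terms, the Laplace transform at any positive argument is covered by Theorem~\ref{thm:main}. The squared prediction error of a bounded predictor with pairwise interactions, for a bounded response, is covered by Theorem~\ref{thm:add} with $k=4$, after rescaling.
\end{eg}

Our construction also controls the generalised ANOVA problem itself. The efficient variance in \citet[Corollary~4]{berrett} can be written as
\[
 V(P)=\inf\biggl\{\sum_A\frac{\Var_P\alpha_A(X_A)}{\bbP(S=A)}:\ \sum_A\alpha_A(x_A)=a(x)\biggr\},
\]
where the sums are over patterns of positive probability. The weights in this problem may be exponentially large in $d$, and it has no general explicit solution.

\begin{cor}\label{cor:anova}
If $a$ is multiplicative and (A1) and (A2) hold with $\rho\geq1/2$, then for every $P$,
\[
 V(P)\leq\{1-\theta(P)\}\{\theta(P)+1/\rho-1\}\leq1/(4\rho^2).
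\]
\end{cor}

\section{Lower bound}\label{sec:lower}

\subsection{The binomial problem}

We first embed the binomial problem in ours. If a few events are scattered among very many variables, then a record reveals almost nothing beyond the number of events that are seen.

\begin{prop}\label{prop:embed}
Let $a_d(x)=\prod_{j=1}^d(1-x_j)$ on $\{0,1\}^d$, and let each variable be observed independently with probability $\rho$. Then $\liminf_{d\to\infty}R_N(a_d)\geq\mathcal B_N(\rho)$.
\end{prop}

\begin{prop}\label{prop:binlower}
If $\rho\geq1/2$, then $\liminf_{N\to\infty}N\mathcal B_N(\rho)\geq1/(4\rho^2)$. If $\rho<1/2$, then $\mathcal B_N(\rho)\geq c_\rho N^{-\gamma}/\log N$ for all $N\geq2$.
\end{prop}

Above the threshold, the difficult distributions give each subject at most one event. Below it, they give subjects a number of events of order $\log N$, and they differ by an oscillating sequence that thinning almost erases.

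\subsection{Examples showing the role of the assumptions}

Frequent observation of every term is not enough on its own.

\begin{prop}\label{prop:limits}
Let the sample space be $\{-1,1\}^d$.
\begin{itemize}
\item[(i)] Let $d$ be odd, let $a(x)=\one\{\sum_jx_j>0\}$, and let each variable be observed independently with probability $\rho$. If $N\rho^d\leq1/2$, then $R_N(a)\geq1/(16d)$.
\item[(ii)] Let $a(x)=\prod_j\one\{x_j=1\}$, and let exactly one variable be missing, chosen uniformly and independently of $X$. Then (A2) holds with $\rho=1-1/d$, but $\theta$ is not identified.
\end{itemize}
\end{prop}

By part (i), the median of single-variable terms admits no dimension-free rate faster than $1/\log N$, however close $\rho$ is to one. Their mean and their minimum both admit polynomial rates. By part (ii), (A1) cannot be weakened in Theorem~\ref{thm:main} to an arbitrary known mechanism that is independent of $X$.

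\section{Upper bound}\label{sec:upper}

\subsection{Replacing overlapping terms by disjoint ones}\label{sec:rep}

Give each element $c$ of a finite set $\mathcal C$ a weight $w_c>0$, and write $w(E)=\sum_{c\in E}w_c$. Let $(U_c)$ be independent clocks with $\bbP(U_c\leq u)=u^{w_c}$ for $u\in[0,1]$, and let $\mathcal C_u=\{c:U_c\leq u\}$. For a finite list $\cH=(E_1,\ldots,E_n)$ of subsets of $\mathcal C$, define
\[
 F_\cH(u)=\bbP(E_i\not\subseteq\mathcal C_u\text{ for all }i\in[n]).
\]
Thus $F_\cH\equiv1$ for the empty list, and $F_\cH\equiv0$ if some $E_i$ is empty. Call $\cH$ \emph{admissible} if $0<w(E_i)\leq1$ for all $i$. For $m$ disjoint sets of weight one we have $F_\cH(u)=(1-u)^m$. We will show that every admissible list gives a mixture of these functions.

For $c\in E_i$, form a shorter list $\cH_{i,c}$ as follows. Delete $E_i$, together with every later set that contains $c$. Then replace each remaining set $E$ by $E\setminus E_i$.

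Now define a random count $M(\cH)$. Draw the clocks once, start the count at zero, and repeat the following steps until the current list is empty.
\begin{enumerate}
\item Compute $\tau=\min_i\max_{c\in E_i}U_c$. Let $i$ be the first index attaining the minimum, and let $c$ be the element of $E_i$ with $U_c=\tau$.
\item Add to the count one plus a fresh draw from $\NB(1-w(E_i),\tau)$.
\item Replace the current list $\cH$ by $\cH_{i,c}$.
\end{enumerate}
The clocks are almost surely distinct. Every set retained in Step~3 then contains a clock larger than $\tau$, so the list stays admissible. There are at most $n$ passes.

\begin{thm}\label{thm:rep}
For every admissible list $\cH$, the count $M(\cH)$ is almost surely finite, it is zero exactly when $\cH$ is empty, and
\[
 F_\cH(u)=\bbE\bigl\{(1-u)^{M(\cH)}\bigr\}\qquad\text{for all }u\in[0,1].
\]
\end{thm}

In particular, $F_\cH$ is completely monotone on $(0,1)$.

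To apply the theorem, take $\mathcal C$ to be the set of causes and put
\[
 w_c=\frac{\log p_c}{\log\rho},\qquad E_l=\{c:B_c\cap T_l\neq\emptyset\}.
\]
If some $E_l$ is empty, we give that term a private simulated cause with $p_c=\rho$, and treat the term as unobserved when this cause fires. Term $l$ is now observed exactly when no cause in $E_l$ fires. This has probability $\rho^{w(E_l)}$, so (A2) gives $0<w(E_l)\leq1$.

For each record draw $\mathrm{Unif}(0,1)$ variables $V_1,\ldots,V_L$. Take them independent for the product in~\eqref{eq:mult}, and all equal for the minimum. Call term $l$ \emph{active} if $V_l>g_l(X_{T_l})$. Let $\cH^{\mathrm{obs}}$ list the sets $E_l$ of the terms that are both observed and active, and set $J=M(\cH^{\mathrm{obs}})$. This count can be generated from the record.

\begin{prop}\label{prop:reduce}
Let $a$ be multiplicative and assume (A1) and (A2). For every $P$ there is a law $\mu_P$ on $\bbN_0$ with $\mu_P(0)=\theta(P)$ such that $J$ has the law of $\Bin(M,\rho)$ with $M\sim\mu_P$. Consequently $R_N(a)\leq\mathcal B_N(\rho)$.
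\end{prop}

\subsection{The estimator and confidence intervals}

Given the counts $J_1,\ldots,J_N$ of the $N$ records, we take $\hat\theta=N^{-1}\sum_{n=1}^N\varphi(J_n)$. When $\rho\geq1/2$ we use
\begin{equation}\label{eq:phi1}
 \varphi(j)=(1-1/\rho)^j .
\end{equation}
When $\rho<1/2$ this function is unbounded, and we trade variance for bias. Put $b_0=1/2$ and $b_1=1/(2\rho)>1$. For $\lambda\geq1$ and $b\in\{b_0,b_1\}$ define
\begin{equation}\label{eq:I}
 I_b(m)=\frac1{2\pi\ii}\int_{b-\ii\infty}^{b+\ii\infty}\Bigl(1-\frac{2b}z\Bigr)^m\,
 \frac{(z-b_0)(z-b_1)}{(1-b_0)(1-b_1)}\,\frac{e^{\lambda(z-1)+(z-1)^2}}{z-1}\,dz .
\end{equation}
This is real, by conjugate symmetry. We use $\varphi=I_{b_1}$ with $\lambda=1+\gamma\log N$.

\begin{lemma}\label{lem:contour}
Let $\rho<1/2$ and $\lambda\geq1$. For every $m\in\bbN_0$,
\[
 \bbE\bigl\{I_{b_1}(\Bin(m,\rho))\bigr\}=\one\{m=0\}+I_{b_0}(m).
\]
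Moreover, for $b\in\{b_0,b_1\}$,
\[
 \sup_{m\geq0}|I_b(m)|\leq C_\rho\lambda^{-1/2}e^{\lambda(b-1)}\qquad\text{and}\qquad
 \sum_{m\geq0}|I_b(m)|\leq C_\rho\lambda^{1/2}e^{\lambda(b-1)}.
\]
\end{lemma}

The zeros at $b_0$ and $b_1$ in~\eqref{eq:I} remove the contribution of a degenerate stationary point. They are what allows the factor $\lambda^{-1/2}$, and hence the exact logarithm in Theorem~\ref{thm:main}.

\begin{prop}\label{prop:binupper}
Consider the binomial problem with $\theta=\mu(0)$. If $\rho\geq1/2$, then $\hat\theta$ is unbiased and $\Var\varphi(J)\leq(1-\theta)(\theta+1/\rho-1)\leq1/(4\rho^2)$. If $\rho<1/2$, then $\bbE\{(\hat\theta-\theta)^2\}\leq C_\rho N^{-\gamma}/\log N$ for all $N\geq2$.
\end{prop}

For $\rho\geq1/2$ the summands lie in an interval of length $1/\rho$. By Hoeffding's inequality, the interval $\hat\theta\pm\rho^{-1}\{\log(2/\alpha)/(2N)\}^{1/2}$ then has coverage at least $1-\alpha$, for every $P$, $d$ and $N$.

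\subsection{Sums of low-order terms}

For Theorem~\ref{thm:add}, fix any point $x^0$ and consider the anchored ANOVA components
\[
 v_U(x_U)=\sum_{A\subseteq U}(-1)^{|U\setminus A|}a(x_A,x^0_{[d]\setminus A}).
\]
These sum to $a(x)$, and $v_U=0$ unless $U$ is contained in some $T_l$. Our estimator is the sample mean of
\begin{equation}\label{eq:HT}
 \phi(Z)=\sum_{U\subseteq S}\frac{v_U(X_U)}{\bbP(U\subseteq S)},
\end{equation}
which satisfies $\bbE\{\phi(Z)\mid X\}=a(X)$. The sum $\sum_U|v_U|$ can grow polynomially with $d$ even when $\|a\|_\infty\leq1$. The work in the proof is to show that the weights in~\eqref{eq:HT} preserve the cancellation between components.

\subsection{Rule lists and competing risks}

Suppose that each term has a real score $s_l(x_{T_l})$ as well as a value $g_l(x_{T_l})\in[0,1]$. Let $a(x)$ be the value of the term with the highest score, with ties broken by the index. We call this a \emph{selection functional}. Examples are the output of an ordered list of rules, and the indicator that the earliest of many possible events has a given cause.

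\begin{thm}\label{thm:select}
Let $a$ be a selection functional and assume (A1) and (A2). If $\rho>1/2$, then $R_N(a)\leq1/\{4(2\rho-1)^2N\}$. If $\rho<1/2$, then $R_N(a)\leq C_\rho N^{-\gamma}\log N$ for all $N\geq2$.
\end{thm}

The functions $a_d$ of Proposition~\ref{prop:embed} are selection functionals, so both exponents are optimal in the worst case. For this class a factor $\log^2N$ separates our bounds when $\rho<1/2$, and we do not settle whether the rate $1/N$ is attainable at $\rho=1/2$.

\section{Sampling-bias extensions}\label{sec:ext}

Some mechanisms outside (A1) can be reduced to it by discarding entries at random.

\begin{prop}\label{prop:ext}
Let $\|a\|_\infty\leq1$, and let $R_N(a)$ be the minimax risk when the variables are observed independently with known probabilities $p_1,\ldots,p_d\in(0,1]$.
\begin{itemize}
\item[(i)] Suppose instead that $\bbP(j\in S\mid X,S\cap[j-1])=h_j\geq p_j$ for each $j$, where $h_j$ is a known function of $S\cap[j-1]$, $X_{S\cap[j-1]}$ and $X_j$. Then the minimax risk is at most $R_N(a)$.
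\item[(ii)] Suppose instead that the variables are observed independently of each other and of $X$, with unknown probabilities that are at least $p_j+\eta$, where $\eta>0$. Then the minimax risk, over $P$ and these probabilities, is at most $R_N(a)+4de^{-N\eta^2}$.
\end{itemize}
\end{prop}

All our upper bounds on $R_N(a)$ therefore carry over to these settings, with the extra term in case (ii), whenever $\prod_{j\in T_l}p_j\geq\rho$ for all $l$.

\appendix

\section{Proofs of main results}

\subsection{Proofs for Section~\ref{sec:lower}}

We use Le Cam's two-point bound. If two parameter values differ by $\delta$, and the corresponding laws of the data are at total variation distance $t$, then the minimax mean squared error is at least $\delta^2(1-t)/4$. If their Kullback--Leibler divergence is at most one, then $1-t\geq1/(2e)$ \citep[Lemma~2.6]{tsybakov}.

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
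All estimators may be taken to have values in $[0,1]$. Let $\mathcal B_{N,m}$ be the minimax risk in the binomial problem when $\mu$ is supported on $\{0,\ldots,m\}$. We claim that $\mathcal B_{N,m}\uparrow\mathcal B_N(\rho)$. Take non-randomised estimators that are within $1/m$ of optimal for these restricted problems. Since $\bbN_0^N$ is countable, a subsequence converges pointwise. The limit has risk at most $\lim_m\mathcal B_{N,m}$ at every finitely supported $\mu$. Risk is continuous in total variation, so the same bound holds at every $\mu$, which proves the claim.

Fix $m\leq d$ and a law $\mu$ on $\{0,\ldots,m\}$. Generate $X$ by placing $M\sim\mu$ ones in uniformly random positions. Let $J$ and $J^0$ be the numbers of observed ones and observed zeros. Given $(J,J^0)$, the record is uniform over the possible arrangements. Given $M$, the counts $J\sim\Bin(M,\rho)$ and $J^0\sim\Bin(d-M,\rho)$ are independent.

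From $J$ alone we can therefore simulate a record, using an independent $\Bin(d-m,\rho)$ variable in place of $J^0$. The error in total variation is at most
\[
 \epsilon_d=\max_{0\leq m'\leq m}d_{\mathrm{TV}}\{\Bin(d-m',\rho),\Bin(d-m,\rho)\},
\]
which tends to zero as $d\to\infty$. Hence $\mathcal B_{N,m}\leq R_N(a_d)+N\epsilon_d$. Let $d\to\infty$ and then $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binlower}]
Let $\rho\geq1/2$ and restrict $\mu$ to $\{0,1\}$. Then $J$ is Bernoulli with mean $s\in[0,\rho]$, and $\mu(0)=1-s/\rho$. The local asymptotic minimax theorem for the Bernoulli model gives $\liminf_NN\mathcal B_N(\rho)\geq s(1-s)/\rho^2$ for each $s\in(0,\rho)$. Let $s\uparrow1/2$.

Now let $\rho<1/2$ and $\lambda\geq1$. On the open unit disc define
\[
 \Delta(\zeta)=\sum_{m\geq0}\Delta_m\zeta^m=(1-\zeta)^2\exp\Bigl\{-\lambda\Bigl(\frac1{1-\zeta}-\frac12\Bigr)\Bigr\}.
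\]
Since $\operatorname{Re}\{1/(1-\zeta)\}>1/2$, the exponential has modulus at most one. Thus $|\Delta|\leq4$ and $|\Delta'|\leq4+\lambda\leq5\lambda$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:carlson}
 \sum_m\Bigl(1+\frac{m^2}{\lambda^2}\Bigr)\Delta_m^2\leq41,\qquad
 \sum_m|\Delta_m|\leq\{41(1+\pi\lambda/2)\}^{1/2}\leq11\lambda^{1/2}.
\end{equation}
Also $\Delta_0=e^{-\lambda/2}$ and $\sum_m\Delta_m=\Delta(1-)=0$.

Let a tilde denote binomial thinning, so that $\tilde\Delta(\xi)=\Delta(1-\rho+\rho\xi)$. For $|\xi|<1$ and $\zeta=1-\rho+\rho\xi$ we have $\operatorname{Re}\{1/(1-\zeta)\}>1/(2\rho)$. The exponential now has modulus at most $e^{-\lambda/(2\gamma)}$, and the same argument gives
\begin{equation}\label{eq:thinned}
 \sum_j(1+j^2/\lambda^2)\tilde\Delta_j^2\leq41e^{-\lambda/\gamma}.
\end{equation}

Let $\nu$ be the mixture of the geometric laws on $\bbN_0$ with mean $s/\rho$, where $s$ has density $\lambda/s^2$ on $[\lambda,\infty)$. Thinning turns these into geometric laws with mean $s$. Such a law has mass $(1+s)^{-1}(1+1/s)^{-j}\geq1/(2es)$ at $j$ whenever $s\geq\max(j,1)$. Therefore
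\begin{equation}\label{eq:base}
 \tilde\nu(j)\geq\int_{\max(j,\lambda)}^\infty\frac{\lambda\,ds}{2es^3}\geq\frac1{4e\lambda(1+j^2/\lambda^2)}.
\end{equation}

The positive and negative parts $\Delta^\pm$ of the sequence $(\Delta_m)$ have equal mass. By~\eqref{eq:carlson}, there is $\kappa\geq1/2$ such that both $\mu^\pm=\Delta^\pm/(11\lambda^{1/2})+\kappa\nu$ are probability distributions. Their masses at zero differ by $e^{-\lambda/2}/(11\lambda^{1/2})$. By~\eqref{eq:thinned} and~\eqref{eq:base},
\[
 \chi^2(\tilde\mu^+,\tilde\mu^-)\leq\frac{8e\cdot41}{121}\,e^{-\lambda/\gamma}\leq8e^{-\lambda/\gamma}.
\]
Take $\lambda=1+\gamma\log(8N)$. The Kullback--Leibler divergence between the two samples is then at most one, and the two-point bound gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
The laws $P_\pm(x)=2^{-d}(1\pm\prod_jx_j)$ have the same marginal on every proper subset of $[d]$. In (ii) they give the same data distribution, while $\theta(P_+)=2^{1-d}$ and $\theta(P_-)=0$. In (i) the two samples are at total variation distance at most $N\rho^d\leq1/2$, and
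\[
 |\theta(P_+)-\theta(P_-)|=2^{1-d}\biggl|\sum_{j<d/2}(-1)^j\binom dj\biggr|=2^{1-d}\binom{d-1}{(d-1)/2}\geq(2d)^{-1/2}.
\]
The two-point bound completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
The first two claims are immediate from the construction. Write $\tau(\cH)=\min_i\max_{c\in E_i}U_c$, with $\tau(\cH)=\infty$ for the empty list, so that $F_\cH(s)=\bbP\{\tau(\cH)>s\}$. For $s\in[0,1]$ and $\zeta\in(0,1]$ define
\[
 G_\cH(s,\zeta)=\bbE\bigl[\zeta^{M(\cH)}\one\{\tau(\cH)>s\}\bigr],
\]
where $M(\cH)$ and $\tau(\cH)$ use the same clocks. We prove by induction on the length of the list that
\begin{equation}\label{eq:induct}
 G_\cH(s,\zeta)=F_\cH\bigl(1-\zeta(1-s)\bigr).
\end{equation}
Taking $s=0$ gives the theorem for $u<1$. At $u=1$, both sides of the asserted identity indicate that $\cH$ is empty.

For the empty list both sides of~\eqref{eq:induct} equal one. Let $\cH$ be non-empty, and fix $i$ and $c\in E_i$. Up to a null event, the first pass selects $(i,c)$ exactly when both of the following hold.
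\begin{itemize}
\item[(a)] The other clocks in $E_i$ are smaller than $U_c$.
\item[(b)] Every set that precedes $E_i$, and every set that does not contain $c$, contains a clock larger than $U_c$.
\end{itemize}
No condition is needed on later sets containing $c$, since their largest clock is automatically at least $U_c$. Given (a), condition (b) says that every set in $\cH_{i,c}$ contains a clock larger than $U_c$. This is impossible if $\cH_{i,c}$ contains the empty set, and we omit such pairs $(i,c)$ from the sums below. For the remaining pairs, $\cH_{i,c}$ is admissible and shorter than $\cH$, and (b) reads $\tau(\cH_{i,c})>U_c$.

The probability that (a) holds and $U_c\in du$ is $w_cu^{w(E_i)-1}\,du$. The list $\cH_{i,c}$ involves only clocks outside $E_i$, which are independent of those inside. The later passes compute $M(\cH_{i,c})$ from those outside clocks. Writing $v=1-\zeta(1-u)$, the increment in the first pass has generating function $\zeta(u/v)^{1-w(E_i)}$. Hence
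\begin{align}
 G_\cH(s,\zeta)&=\sum_{i,c}\int_s^1w_cu^{w(E_i)-1}\,\zeta\Bigl(\frac uv\Bigr)^{1-w(E_i)}G_{\cH_{i,c}}(u,\zeta)\,du\nonumber\\
 &=\sum_{i,c}\int_{1-\zeta(1-s)}^1w_cv^{w(E_i)-1}F_{\cH_{i,c}}(v)\,dv,\label{eq:firststep}
\end{align}
where the second line uses the induction hypothesis and $dv=\zeta\,du$. The right-hand side of~\eqref{eq:firststep} depends on $(s,\zeta)$ only through $s'=1-\zeta(1-s)$. It is therefore equal to $G_\cH(s',1)=F_\cH(s')$, which is~\eqref{eq:induct}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Let $\cH$ list the sets $E_l$ of all active terms, observed or not, and let $\mu_P$ be the law of $M(\cH)$. Given $X$, the list is empty with probability $a(X)$. Thus $\mu_P(0)=\theta(P)$.

Let $D$ be the set of causes that do not fire. It is independent of $\cH$ and has the law of $\mathcal C_\rho$, because $p_c=\rho^{w_c}$. The list $\cH^{\mathrm{obs}}$ consists of the members of $\cH$ contained in $D$. If $\mathcal C_u$ is generated independently, then $D\cap\mathcal C_u$ has the law of $\mathcal C_{\rho u}$. Applying Theorem~\ref{thm:rep} to each of the two lists gives
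\[
 \bbE\{(1-u)^J\}=\bbE\{F_{\cH^{\mathrm{obs}}}(u)\}=\bbE\{F_\cH(\rho u)\}=\bbE\{(1-\rho u)^{M(\cH)}\}
\]
for all $u\in[0,1]$. The last expression is the generating function of $\Bin(M(\cH),\rho)$ at $1-u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contour}]
Since $2b_1=1/\rho$, we have $\bbE\{(1-2b_1/z)^{\Bin(m,\rho)}\}=(1-1/z)^m$. Take this expectation inside~\eqref{eq:I} and move the contour to $\operatorname{Re}z=b_0$. The factor $e^{(z-1)^2}$ justifies the shift. The only possible pole crossed is at $z=1$, where the residue is $\one\{m=0\}$. As $2b_0=1$, the remaining integral is $I_{b_0}(m)$.

For the bounds, put $z=b(1+\ii y)$, so that $1-2b/z=-e^{-2\ii\arctan y}$. Then
\begin{equation}\label{eq:osc}
 |I_b(m)|=e^{\lambda(b-1)}\biggl|\int_{\mathbb R}e^{\ii\Theta(y)}\psi(y)\,dy\biggr|,\qquad\Theta(y)=b\lambda y-2m\arctan y .
\end{equation}
Here $\psi$ is a Schwartz function that depends only on $\rho$ and $b$, and $\psi(0)=0$.

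We use van der Corput's lemma \citep[Chapter~VIII, Section~1.2]{stein}. On an interval, let $W=\sup|\psi|+\int|\psi'|$. The integral of $e^{\ii\Theta}\psi$ over that interval is $O(W/\kappa)$ if $\Theta'$ is monotone with $|\Theta'|\geq\kappa$. It is $O(W/\kappa^{1/2})$ if $|\Theta''|\geq\kappa$. The implied constants are universal.

If $m\leq b\lambda/4$, then $\Theta'(y)=b\lambda-2m/(1+y^2)$ is at least $b\lambda/2$ and is monotone on each half-line. The integral in~\eqref{eq:osc} then has modulus at most $C_\rho/\lambda$. If $m>b\lambda/4$, split the line into the intervals on which $2^n\leq|y|\leq2^{n+1}$, for $n\in\mathbb Z$. On these intervals,
\[
 |\Theta''(y)|=\frac{4m|y|}{(1+y^2)^2}\geq c_\rho\lambda\min(2^n,2^{-3n})\qquad\text{and}\qquad W\leq C_\rho\min(2^n,2^{-2n}).
\]
Each contributes at most $C_\rho\lambda^{-1/2}2^{-|n|/2}$. Summing over $n$ proves the uniform bound.

Finally, substitute $t=2\arctan y$. The integral in~\eqref{eq:osc} becomes $\int_{-\pi}^\pi e^{-\ii mt}h(t)\,dt$, where $h(t)=e^{\ii b\lambda y}\psi(y)(1+y^2)/2$. This is a continuously differentiable periodic function with $|h|\leq C_\rho$ and $|h'|\leq C_\rho\lambda$. As in~\eqref{eq:carlson}, Parseval's identity and the Cauchy--Schwarz inequality bound the sum of the moduli of its Fourier coefficients by $C_\rho\lambda^{1/2}$.
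\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binupper}]
For $\varphi$ in~\eqref{eq:phi1} we have $\bbE\{\varphi(J)\mid M\}=\{1-\rho+\rho(1-1/\rho)\}^M=\one\{M=0\}$. When $\rho\geq1/2$, the values of $\varphi$ lie in $[1-1/\rho,1]$. Taking expectations in $(1-\varphi)(\varphi-1+1/\rho)\geq0$ gives $\Var\varphi(J)\leq(1-\theta)(\theta+1/\rho-1)$. The two factors sum to $1/\rho$, so their product is at most $1/(4\rho^2)$.

When $\rho<1/2$, Lemma~\ref{lem:contour} bounds the mean squared error by
\[
 C_\rho\lambda^{-1}\bigl(e^{-\lambda}+N^{-1}e^{2\lambda(b_1-1)}\bigr)=C_\rho\lambda^{-1}e^{-\lambda}\bigl(1+N^{-1}e^{\lambda/\gamma}\bigr).
\]
The choice $\lambda=1+\gamma\log N$ gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anova}]
With $\varphi$ as in~\eqref{eq:phi1}, let $\phi_A(x_A)$ be the mean of $\varphi(J)$ over the simulated randomness when the record is $(A,x_A)$. Put $\alpha_A=\bbP(S=A)\phi_A$. Unbiasedness under the point mass at $x$ gives $\sum_A\alpha_A(x_A)=a(x)$. By the law of total variance,
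\[
 V(P)\leq\sum_A\bbP(S=A)\Var_P\phi_A(X_A)\leq\Var_P\varphi(J).
\]
Now apply Propositions~\ref{prop:reduce} and~\ref{prop:binupper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Discard the variables that lie in no $T_l$, and condition on $X=x$. Define the multilinear polynomial $v(z)=\sum_Uv_U(x_U)\prod_{j\in U}z_j$. It has degree at most $k$. At the indicator vector of a set $A$ it equals $a(x_A,x^0_{[d]\setminus A})$. Hence $|v|\leq1$ on $\{0,1\}^d$, and so on $[0,1]^d$.

\medskip
\emph{Part (i).} For $1\leq r\leq k$, let $v_r$ be the homogeneous part of degree $r$, and let $A_r$ be the associated symmetric $r$-linear form. Its coefficient at distinct indices $(i_1,\ldots,i_r)$ is $v_{\{i_1,\ldots,i_r\}}/r!$, and its other coefficients vanish. For $z\in[0,1]^d$, the polynomial $t\mapsto v(tz)$ is bounded by one on $[0,1]$, so $|v_r(z)|\leq C_k$. The polarisation identity
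\[
 r!\,A_r(z^1,\ldots,z^r)=\sum_{I\subseteq[r]}(-1)^{r-|I|}v_r\Bigl(\sum_{n\in I}z^n\Bigr)
\]
then bounds $A_r$ on $([0,1]^d)^r$. Splitting each complex vector into four non-negative parts gives
\begin{equation}\label{eq:form}
 |A_r(z^1,\ldots,z^r)|\leq C_k\quad\text{whenever }z^n\in\mathbb C^d\text{ and }\|z^n\|_\infty\leq1\text{ for all }n.
\end{equation}

For $m:[d]^r\to\mathbb C$, let $\|m\|$ be the infimum of $\sum_s|\beta_s|$ over all representations $m(i)=\sum_s\beta_s\prod_{n=1}^r\chi_{s,n}(i_n)$ with $|\chi_{s,n}|\leq1$. This norm is submultiplicative for pointwise products. Put $\nu_c=-\log p_c$ and $\Lambda=\log(1/\rho)$. For non-empty $I\subseteq[r]$ define
\[
 m_I(i)=\sum_c\nu_c\prod_{n\in I}\one\{i_n\in B_c\}.
\]
We claim that $\|m_I\|\leq C_k\Lambda$. For $|I|=1$ this follows from (A2). Let $|I|=q\geq2$, and let $K>0$ be an upper bound for $\sum_{\emptyset\neq I'\subsetneq I}\|m_{I'}\|$.

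Take independent Poisson variables $Y_c$ with means $t\nu_c$, and let $W_j=\sum_{c:j\in B_c}Y_c$. For complex $\eta$ with $|\eta|\leq1$,
\[
 \bbE\prod_{n\in I}\eta^{W_{i_n}}=\exp\Bigl\{t\sum_{\emptyset\neq I'\subseteq I}(\eta-1)^{|I'|}m_{I'}(i)\Bigr\},
\]
and this function of $i$ has norm at most one. Choose $\eta=1-e^{2\pi\ii s/(3q)}$ with $s\in\{-1,0,1\}$. Since $q\geq2$ we have $|\eta|\leq1$, and also $|\eta-1|=1$. Multiplying by the exponential that cancels the terms with $I'\neq I$, we obtain
\[
 \bigl\|\exp\{(-1)^q\,t\,e^{2\pi\ii s/3}m_I\}\bigr\|\leq e^{tK}\qquad\text{for all }t\geq0.
\]
The convex hull of the cube roots of unity contains the centred disc of radius $1/2$. Multiplying three such bounds, with values of $t$ that sum to $1/K$, gives $\|e^{zm_I}\|\leq e$ for $|z|=1/(2K)$. Cauchy's formula for the derivative at zero gives $\|m_I\|\leq2eK$. The claim follows by induction on $|I|$.

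By inclusion--exclusion,
\[
 \frac1{\bbP(\{i_1,\ldots,i_r\}\subseteq S)}=\exp\Bigl\{\sum_{\emptyset\neq I\subseteq[r]}(-1)^{|I|-1}m_I(i)\Bigr\},
\]
so this function has norm at most $\rho^{-C_k}$. Multiplying it by $\prod_n\one\{i_n\in S\}$ does not increase the norm. By~\eqref{eq:form}, the terms of order $r$ in~\eqref{eq:HT} therefore have a sum of modulus at most $C_k\rho^{-C_k}$. Since $|v_\emptyset|\leq1$, we conclude that $|\phi|\leq C_k\rho^{-C_k}$, which proves (i).

\medskip
\emph{Part (ii).} Let $p_j=\bbP(j\in S)$, and define $\beta_j\geq0$ by $\cosh(2\beta_j)=p_j^{-1/2}$. Then $e^{4\beta_j}\leq4/p_j$. For $s\in\mathbb C$ let $y_j(s)=(\cos\beta_js,\sin\beta_js)^\top$, and let $\Pi_j(s)$ act as $y_j(s)y_j(s)^\top$ on the $j$th factor of $(\mathbb C^2)^{\otimes d}$. Set
\[
 \Phi(s)=v\bigl(\Pi_1(s),\ldots,\Pi_d(s)\bigr).
\]
For real $s$ the $\Pi_j(s)$ are commuting orthogonal projections, so $\|\Phi(s)\|_{\mathrm{op}}\leq1$. The entries of $\Phi$ are finite exponential sums whose frequencies are at most $\sigma=2\max_l\sum_{j\in T_l}\beta_j$ in absolute value. Applying the Phragm\'en--Lindel\"of principle to $e^{\ii\sigma s}\Phi(s)$, which is bounded in the upper half-plane, gives $\|\Phi(\ii)\|_{\mathrm{op}}\leq e^\sigma$.

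Write $y_j=y_j(\ii)=(\cosh\beta_j,\ii\sinh\beta_j)^\top$ and $e_j=\bar y_j/\|y_j\|_2$. Then $e_j$ is a unit vector, $e_j^*y_jy_j^\top e_j=1$, and $\|y_jy_j^\top e_j\|_2^2=\cosh^2(2\beta_j)=1/p_j$. The pair $(e_j,y_jy_j^\top e_j)$ thus has the same Gram matrix as the pair of random variables $(1,\one\{j\in S\}/p_j)$. By independence, this correspondence extends to tensor products. Hence
\[
 \bbE\{\phi(Z)^2\mid X=x\}=\|\Phi(\ii)(e_1\otimes\cdots\otimes e_d)\|_2^2\leq e^{2\sigma}\leq4^k/\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Condition on $X=x$. List all terms in order of priority, with cause sets $\cH=(E_1,\ldots,E_L)$ and values $g_1,\ldots,g_L$. Let $Q(u)$ be the expected value of the first term whose set is contained in $\mathcal C_u$, counting zero if there is none. With $\cH_i=(E_l\setminus E_i:l<i)$ we have
\[
 \frac{Q(u)}u=\sum_ig_i\,u^{w(E_i)-1}F_{\cH_i}(u).
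\]
By Theorem~\ref{thm:rep} and the binomial series, each $u^{w(E_i)-1}F_{\cH_i}(u)$ is a power series in $1-u$ with non-negative coefficients. The sum of these series over $i$ is
\[
 \frac{1-F_\cH(u)}u=\sum_{m\geq0}\bbP\{M(\cH)>m\}(1-u)^m.
\]
It follows that $Q(u)=u\sum_m\beta_m(1-u)^m$ for $u\in(0,1]$, where $\beta_m\in[0,1]$ and $\beta_0=Q(1)=a(x)$.

Apply the same construction to the observed terms. This gives a function $Q^{\mathrm{obs}}$ and coefficients $\beta_j^{\mathrm{obs}}\in[0,1]$ that can be computed from the record. As in the proof of Proposition~\ref{prop:reduce}, $\bbE\{Q^{\mathrm{obs}}(u)\}=Q(\rho u)$. Comparing coefficients yields
\[
 \bbE\beta_j^{\mathrm{obs}}=\rho\sum_m\beta_m\bbP\{\Bin(m,\rho)=j\}.
\]
For absolutely summable $\varphi$, the statistic $\rho^{-1}\sum_j\varphi(j)\beta_j^{\mathrm{obs}}$ lies in a fixed interval of length $\rho^{-1}\sum_j|\varphi(j)|$. By Fubini's theorem its mean is $\sum_m\beta_m\bbE\{\varphi(\Bin(m,\rho))\}$. We average this statistic over the records.

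For $\rho>1/2$, take $\varphi$ from~\eqref{eq:phi1}. The mean is then $a(x)$ and the interval has length $1/(2\rho-1)$, which gives the first bound. For $\rho<1/2$, take $\varphi=I_{b_1}$. The bias is at most $\sum_m|I_{b_0}(m)|$, so by Lemma~\ref{lem:contour} the risk is at most $C_\rho\lambda e^{-\lambda}(1+N^{-1}e^{\lambda/\gamma})$. Take $\lambda=1+\gamma\log N$.
\end{proof}

\subsection{Proof for Section~\ref{sec:ext}}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
(i) The value of $h_j$ is known whenever $j\in S$. Keep each observed entry with probability $p_j/h_j$, using independent randomisation. Conditionally on $X$, on $S\cap[j-1]$ and on the earlier randomisation, entry $j$ is observed and kept with probability $p_j$. The retained data therefore follow the model that defines $R_N(a)$.

(ii) For each $j$, let $n_j$ be the number of records in which variable $j$ is observed. Order the records at random, subject to these $n_j$ coming first. By exchangeability, the resulting orders are independent uniform permutations, independent of the full data. Draw $n_j'\sim\Bin(N,p_j)$ independently, and select variable $j$ in the first $n_j'$ records of its order. The selected entries follow the model that defines $R_N(a)$. They have all been observed unless $n_j'>n_j$ for some $j$. By Hoeffding's inequality this has probability at most $de^{-N\eta^2}$. On that event return zero; the squared error is then at most four.
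\end{proof}

\end{document}
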